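# Adversarial Kernel Bandits at Every Length Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

In adversarial kernel bandits the feedback is exact, so any noise that the learner faces must be paid for from the adversary's norm budget. We study how this limits the regret. For the Matérn$(\nu,d)$ kernel on $[0,1]^d$ with length scale $\lambda$ and $V=\lambda^{-d}\in[1,T]$, we show that the minimax regret is
$$\widetilde\Theta\Big(T^{\frac{\nu+d}{2\nu+d}}+T\,(V/T)^{\min\{1,\nu/d\}}\Big).$$
Earlier upper bounds multiply the first term by $V^{\nu/(2\nu+d)}$, a factor that is unavoidable in the stochastic problem. Throughout the range where the first term dominates, one algorithm attains it without knowing $\lambda$.

For an arbitrary kernel, we bound the regret on the hardest subset of actions from both sides, using the extreme eigenvalues of Gram matrices. The two formulas differ in a single additive term. We show that each can be the true rate when they are polynomially far apart.

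## 1 Introduction

Kernel bandits model the loss of an action as the value of a function in a reproducing kernel Hilbert space (RKHS). In the stochastic version, one fixed function is observed through noise. In the adversarial version (Chatterji et al., 2019), the function changes arbitrarily between rounds and its value is observed exactly. Zhang, Qiu, Scarlett and Jamieson (2026) and Iwazaki (2026) obtained adversarial regret $\widetilde O(\sqrt{Td_*})$, where $d_*$ is the effective dimension. This is also the stochastic rate, and it is optimal up to logarithms for Matérn kernels of constant length scale.

The matching lower bound lets the adversary imitate noise. However, this noise must itself be a function of bounded RKHS norm. At length scale $\lambda$, the unit cube splits into about $V=\lambda^{-d}$ weakly correlated regions, and a function of unit norm can have constant size on only a few of them. The effective dimension grows with $V$ and ignores this restriction. We therefore ask:

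> *How does the adversarial minimax regret depend on the length scale, and what property of a general kernel does this dependence reflect?*

**Contributions.** For Matérn kernels we determine the regret, up to logarithms, at every length scale and horizon (Theorem 3). It is the sum of two terms. One is the stochastic rate at *unit* length scale. The other is a search cost that a fixed, noiselessly observed function already forces. For example, when $\nu=d=1$, one algorithm has regret $\widetilde O(T^{2/3})$ for every $\lambda\in[T^{-2/3},1]$ without being told $\lambda$. At the short end of this range, the effective-dimension bound is of order $T^{8/9}$ even when $\lambda$ is known.

For general kernels, the noise that an adversary can place on a set of actions is measured by the *operator norm* of its Gram matrix. We prove upper and lower bounds in these terms (Theorems 1 and 2). Up to logarithms, the upper bound is never worse than $\sqrt{Td_*}$. The two bounds differ only in the search cost, and Theorem 4 shows that neither can replace the other. Matérn kernels attain the lower formula, and a kernel built from mutually unbiased bases attains the upper one.

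## 2 Related Works

**Stochastic kernel bandits.** The rate $\widetilde O(\sqrt{T\gamma_T})$ goes back to Valko et al. (2013). Here $\gamma_T$ is the maximum information gain, which agrees with $d_*$ up to logarithms. Scarlett et al. (2017) proved Matérn lower bounds using bump functions, as Bull (2011) did in the noiseless case. We use the same functions. Ma and Scarlett (2026) proved a nearly matching stochastic lower bound for general kernels. Berkenkamp et al. (2019) study unknown length scales under stochastic noise.

**Adversarial linear bandits.** Bubeck et al. (2012) combine exponential weights with a fixed exploration design. Shamir (2015) showed that restrictions on the loss vectors limit the noise an adversary can create. Ito et al. (2020) give second-order bounds whose leading term is proportional to the dimension.

The closest antecedent of Theorem 1 is the bound $O\big(\sqrt{\log N\sum_t\|\ell_t\|_2^2}+N\log T\big)$ of Bubeck, Cohen and Li (2018) for $N$ arms, which covers the identity kernel. We take from them the idea of building exploration into the potential. Our potential also draws on implicit normalization (Audibert and Bubeck, 2009), smoothed John ellipsoids (Lee and Sidford, 2014) and log-determinant regularization (Zimmert and Lattimore, 2022).

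**Adversarial kernel bandits.** Zhang et al. (2026) and Iwazaki (2026) improved the bounds of Chatterji et al. (2019) and Takemori and Sato (2021). Iwazaki's lower bounds simulate noise inside the RKHS and treat the length scale as a constant. Both 2026 papers subtract a correction to make a biased estimator optimistic. Our Matérn algorithm does the same, but it must estimate the correction from the feedback. It also uses partitions and local polynomials, as Janz et al. (2020) and Liu et al. (2021), respectively, do in stochastic problems.

## 3 Problem Setup

**Kernels and Gram matrices.** Let $\mathcal X$ be a set of $N$ actions. Let $\mathcal K$ be a kernel with RKHS $\mathcal H$ and feature map $\Phi$, normalized so that $\max_x\mathcal K(x,x)=1$. Write
$$d_*=\max_p\operatorname{Tr}\big(\Sigma(p)(\Sigma(p)+I/T)^{-1}\big),\qquad \Sigma(p)=\mathbb E_{x\sim p}[\Phi(x)\Phi(x)^\top].$$

For nonempty $S\subseteq\mathcal X$, let $\sigma_-(S)^2$ and $\sigma_+(S)^2$ be the smallest and largest eigenvalues of the Gram matrix of $S$. We use two standard facts:

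- $\sigma_+(S)^2=\max_{\|f\|_{\mathcal H}\le1}\sum_{x\in S}f(x)^2$.
- Every vector in $\mathbb R^S$ of length at most $\sigma_-(S)$ is the restriction of some $f$ with $\|f\|_{\mathcal H}\le1$.

Call $S$ *$\varepsilon$-independent* if $\sigma_-(S)\ge\varepsilon$. For $\varepsilon\in(0,1]$, let $n(\varepsilon)$ and $\Lambda(\varepsilon)$ be the maxima of $|S|$ and $\sigma_+(S)^2$ over such sets. Then $1\le\Lambda(\varepsilon)\le n(\varepsilon)$.

**Learning protocol.** An oblivious adversary fixes $\ell_1,\dots,\ell_T$ in the unit ball of $\mathcal H$, where $T\ge2$. In round $t$ the learner plays $x_t$ and observes $\ell_t(x_t)$. Its regret is
$$\mathcal R_T=\mathbb E\sum_{t=1}^T\ell_t(x_t)-\min_x\sum_{t=1}^T\ell_t(x).$$
A norm bound $B$ would multiply all regrets by $B$.

Let $\mathcal R_T^*(\mathcal A)$ be the minimax regret with action set $\mathcal A$, and put
$$\overline{\mathcal R}_T=\max_{\mathcal A\subseteq\mathcal X}\mathcal R_T^*(\mathcal A).$$
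This is the best possible guarantee among those that, like $\sqrt{Td_*}$, cannot decrease when actions are added.

We write $L=\log(2TN)$, and $\mathbb E_t$ for expectation given the history before round $t$. The notation $\widetilde O$ hides powers of $L$. In statements about kernels on $[0,1]^d$, constants may depend on $\nu$ and $d$, but never on $\lambda$.

## 4 Exponential Weights with Layered Designs

### 4.1 The Cost of Forced Exploration

With learning rate $\eta$, the algorithm of Zhang et al. (2026) plays a fixed design with probability about $\eta d_*$. This keeps its loss estimates below $1/\eta$. If the design is worse than the best action by a constant, the exploration costs $\eta d_*T$. Balancing against $1/\eta$ gives $\sqrt{Td_*}$, however small the variance is.

An action that trails the leader by a large amount $g$ can tolerate estimates of size nearly $g$. It therefore needs exploration only at a rate near $1/g$. We keep one design for each scale of $g$, and obtain all of them from the gradient of one potential. The cost of exploration then telescopes.

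### 4.2 The Algorithm

**Blocks and parameters.** A *block* is a set $Q\subseteq\mathcal X$ with a finite-dimensional feature map $\phi_Q$ and a weight $r_Q\ge1$. Given a finite family of blocks, set
$$Z=\max\Big\{10^6,\,T,\,N,\,\sum_Qr_Q,\,\max_{Q,x}\|\phi_Q(x)\|^2\Big\},$$
$$J=\lceil3\log_2Z\rceil,\qquad \kappa=12\log Z,\qquad s=4\kappa J.$$
Note that $J+1\le s\le Z$. Given parameters $\theta>0$ and $G\ge\max\{1,\theta\}$, define for $j\ge0$
$$G_j=\max\{G,\theta2^j\},\qquad H_j=\kappa(G_0+\dots+G_{j-1}),$$
with $H_0=0$. Thus $G_0=G$ and $G_j\le G_{j+1}\le2G_j$.

**Soft designs.** Let $\psi(r)=e^{s(r-1)}$ for $r\le1$, and $\psi(r)=1+s(r-1)$ for $r\ge1$. For positive weights $u$, define
$$F_Q(u)=\min_{M\succ0}\Big\{\operatorname{Tr}(M-I)-\log\det M+\sum_{x\in Q}u(x)\,\psi\big(\|\phi_Q(x)\|_M^2\big)\Big\}\ge0.\tag{1}$$
The *design* of $(Q,u)$ consists of the minimizer $M$ and the functions
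$$\rho(x)=\|\phi_Q(x)\|_M^2,\qquad m=u\,\psi(\rho),\qquad v=u\,\psi'(\rho),\qquad \omega=v\max\{1,\rho\}.$$
These functions are zero outside $Q$.

**Sampling distribution.** Given cumulative loss estimates $\widehat L$ and an offset $z\in\mathbb R$, let $g=\widehat L+z$ and $u_j(x)=\exp((H_j-g(x))/G_j)$. The potential is
$$\Psi(\widehat L)=\min_z\Big\{z+G\sum_xu_0(x)+\sum_Q\sum_{j=1}^Jr_Q2^{-j}G_jF_Q(u_j)\Big\}.\tag{2}$$
Fix a minimizing $z$, and denote the design of $(Q,u_j)$ by subscripts $Q,j$. Put
$$p=\sum_{j=0}^Jp^j,\qquad p^0=u_0,\qquad p^j=2^{-j}\sum_Qr_Q\,m_{Q,j}\quad(j\ge1).\tag{3}$$
Lemma 2 shows that $p$ is a probability distribution. The *level* $i(x)$ is the least $j\in\{1,\dots,J\}$ with $g(x)\le H_j$, or $J+1$ if there is none.

> **Algorithm 1.** Start with $\widehat L=0$. In each round $t$:
> 1. Compute the designs, the levels and $p$ from (1)–(3).
> 2. Play $x_t\sim p$ and observe $\ell_t(x_t)$.
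> 3. For each $y$ with $i(y)<J$, form an estimate $\widehat\ell_t(y)$. For all other $y$, set $\widehat\ell_t(y)=-1$.
> 4. Add $\widehat\ell_t$ to $\widehat L$.

**Estimator for a general kernel.** Use the single block $Q=\mathcal X$, with $r_Q=1$ and $\phi=\Phi/(3\varepsilon)$ in the span of $\Phi(\mathcal X)$. Drop the subscript $Q$, and define
$$\bar v_i(x)=v_i(x)+2^ip(x)\mathbf 1\{i(x)=i\},\qquad \Sigma_i=I+\sum_x\bar v_i(x)\phi(x)\phi(x)^\top.$$
For $y$ of level $i<J$, let
$$\widehat\ell_t(y)=\phi(y)^\top\Sigma_i^{-1}\phi(x_t)\,\frac{\bar v_i(x_t)}{p(x_t)}\,\ell_t(x_t).\tag{4}$$
The blocks and the estimator for Matérn kernels are given in Section 5.2.

### 4.3 Regret Guarantees

**Theorem 1.** *Let $\varepsilon\in[1/T,1]$, $\theta=s+1$ and $G=\theta+L\sqrt{T\Lambda(\varepsilon)}$. Algorithm 1 with estimator (4) satisfies*
$$\mathcal R_T=O\Big(T\varepsilon+L^3\sqrt{T\Lambda(\varepsilon)}+L^5n(\varepsilon)\Big).$$

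**Theorem 2.** *There is a universal $c>0$ such that every $S\subseteq\mathcal X$ with $|S|\ge2$ satisfies*
$$\mathcal R_T^*(S)\ge c\min\Big\{T\sigma_-(S),\ \frac{\sqrt T\,\sigma_+(S)}{\sqrt{1+\log|S|}}+|S|\,\sigma_-(S)\Big\}.$$

To compare the two theorems, define
$$\mathcal C_T^-=\max_{|S|\ge2}\min\big\{T\sigma_-(S),\ \sqrt T\sigma_+(S)+|S|\,\sigma_-(S)\big\},$$
$$\mathcal C_T^+=\max_{|S|\ge1}\min\big\{T\sigma_-(S),\ \sqrt T\sigma_+(S)+|S|\big\}.$$

**Corollary 1.** *For every kernel with $N\ge2$,*
$$\Omega\big(\mathcal C_T^-/\sqrt L\big)\le\overline{\mathcal R}_T\le O\big(L^5\,\mathcal C_T^+\big),\qquad \mathcal C_T^+\le3\sqrt{Td_*}.$$

The quantities $\mathcal C_T^\pm$ agree within a factor of two whenever $\mathcal C_T^+$ is attained by a set with $2\le|S|\le\sqrt T\sigma_+(S)$.

**Matérn kernels.** Here we obtain matching bounds at all horizons, on the full cube. Write
$$R(\lambda)=T^{\frac{\nu+d}{2\nu+d}}+T\big(\lambda^{-d}/T\big)^{\min\{1,\nu/d\}}.$$

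**Theorem 3.** *Fix $\nu>0$ and $d\ge1$. Consider the Matérn$(\nu,d)$ kernel on $[0,1]^d$ with length scale $\lambda$.*

*(a) If $\lambda\in[T^{-1/d},1]$, then $\mathcal R_T^*([0,1]^d)=\Omega(R(\lambda))$. For smaller $\lambda$, the minimax regret is $\Theta(T)$.*

*(b) For each $\lambda_0\in[T^{-1/d},1]$, one algorithm has regret $O\big(R(\lambda_0)(\log T)^{O(1)}\big)$ simultaneously for all $\lambda\in[\lambda_0,1]$. The same holds on any finite $\mathcal X\subset[0,1]^d$ with $\log N=O(\log T)$.*

Taking $\lambda_0=\lambda$ gives the minimax rate $\widetilde\Theta(R(\lambda))$. The first term of $R(\lambda)$ dominates exactly when
$$V\le T^{(\nu+\min\{\nu,d\})/(2\nu+d)}.$$
Over this whole range, neither a short nor an unknown length scale costs more than logarithmic factors. By contrast, both $\sqrt{Td_*}$ and the stochastic minimax regret are $\Omega\big(V^{\nu/(2\nu+d)}T^{(\nu+d)/(2\nu+d)}\big)$; see Appendix B.2.

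**Sharpness of the general bounds.** Theorem 3 might suggest that $\mathcal C_T^-$ is always the right rate. This is false.

**Theorem 4.** *For infinitely many $T$, each of the following holds for some kernel on at most $T$ actions.*

*(a) Both $\overline{\mathcal R}_T$ and $\mathcal C_T^-$ are $\widetilde\Theta(T^{2/3})$, while $\mathcal C_T^+=\Omega(T^{5/6})$.*

*(b) Both $\overline{\mathcal R}_T$ and $\mathcal C_T^+$ are $\widetilde\Theta(T^{4/5})$, while $\mathcal C_T^-=O(T^{7/10})$.*

## 5 Regret Analysis

Both upper bounds rest on the next three lemmas. All lemmas of this section are proved in Appendix A, and the lower bounds are proved in Appendix B.

**Lemma 1 (Designs).** *If $0<u\le e^{s/4}$, the design of $(Q,u)$ satisfies:*

*(a) $M^{-1}=I+\sum_xv(x)\phi_Q(x)\phi_Q(x)^\top$.*

*(b) $m\le\omega\le sm$ and $\omega\le Z^2u$.*

*(c) If $u(x)\ge1$, then $\rho(x)\le1$.*

*(d) $\sum_x\omega(x)\le2\min\{N,\dim\phi_Q\}+1$.*

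Let $n_Q\ge1$ be any bound on $\sum_x\omega(x)$ that holds for all such $u$.

**Lemma 2 (Levels).** *The minimum in (2) is attained. At a minimizer, $p$ is a probability distribution, $g\ge0$, and $u_j\le e^{s/4}$ for all $j\le J$. Moreover, for $1\le j\le J$:*

*(a) $\rho_{Q,j}(x)\le1$ if $j\ge i(x)$.*

*(b) $\omega_{Q,j}\le s2^jp/r_Q$.*

*(c) $\omega_{Q,j}(x)\le Z^{-10}$ if $j\le i(x)-2$, and $\sum_{0\le j'\le i(x)-2}p^{j'}(x)\le2Z^{-9}$.*

*(d) $p\{x:i(x)\ge J\}\le10/Z$.*

**Lemma 3 (Regret via the potential).** *Let $\eta\ge0$, and let $\chi_t(y)\ge0$ be functions of the history through round $t$. Suppose that in every round, each $y$ with $i(y)<J$ satisfies*
$$|\widehat\ell_t(y)|\le G_{i(y)},\qquad -\eta-2\,\mathbb E_t\chi_t(y)\le\mathbb E_t\widehat\ell_t(y)-\ell_t(y)\le\eta.$$
*Define*
$$P=sG+3sJ\theta\sum_Qr_Qn_Q,\qquad Y_t=\sum_yp(y)\Big(\frac{4\widehat\ell_t(y)^2}{G_{i(y)}}+2\chi_t(y)\Big).$$
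*Then, for every fixed action $x_*$ and every stopping time $T'\le T$,*
$$\mathbb E\sum_{t\le T'}\big(\ell_t(x_t)-\ell_t(x_*)\big)\le P+2\eta T+20+\mathbb E\sum_{t\le T'}Y_t.$$

### 5.1 Proof of Theorem 1

The operator norm enters through the following consequence of restricted invertibility.

**Lemma 4 (Energy of a design).** *Let $\phi=\Phi/(3\varepsilon)$ and $0<u\le e^{s/4}$. For every $\ell$ in the unit ball of $\mathcal H$,*
$$\sum_x\omega(x)\le8n(\varepsilon)+9,\qquad \sum_x\omega(x)\ell(x)^2\le17+8\Lambda(\varepsilon)\log N.$$

Fix a round, and write $\ell_t=\ell=\langle w,\Phi(\cdot)\rangle$ with $\|w\|\le1$. Let $y$ have level $i<J$. Lemma 1(a) gives $\Sigma_i^{-1}\preceq M_i\preceq I$, and Lemma 2(a) gives $\rho_i(y)\le1$. By Lemma 2(a,b),
$$\bar\omega_i(x):=\bar v_i(x)\max\{1,\rho_i(x)\}=\omega_i(x)+2^ip(x)\mathbf 1\{i(x)=i\}\le\theta2^ip(x).\tag{5}$$

**Range.** Cauchy–Schwarz and (5) give
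$$|\widehat\ell_t(y)|\le\frac{\bar v_i(x_t)\sqrt{\rho_i(x_t)}}{p(x_t)}\le\theta2^i\le G_i.$$

**Bias.** We have
$$\mathbb E_t\widehat\ell_t(y)=3\varepsilon\,\phi(y)^\top\Sigma_i^{-1}(\Sigma_i-I)w=\ell(y)-3\varepsilon\,\phi(y)^\top\Sigma_i^{-1}w.$$
The last term has absolute value at most $3\varepsilon$. So Lemma 3 applies with $\eta=3\varepsilon$ and $\chi_t=0$.

**Variance.** By construction, $\sum_{y:i(y)=i}p(y)\phi(y)\phi(y)^\top\preceq2^{-i}\Sigma_i$. Together with (5), this gives
$$\mathbb E_t\sum_{y:i(y)=i}p(y)\widehat\ell_t(y)^2\le\sum_x\frac{\bar v_i(x)^2\rho_i(x)}{2^ip(x)}\ell(x)^2\le\theta\sum_x\bar\omega_i(x)\ell(x)^2.$$
Split $p(x)=\sum_jp^j(x)$ into the terms with $j\ge i(x)-1$ and the rest. Lemmas 1(b) and 2(c), with $2^J\le2Z^3$, give
$$\sum_{i<J}\bar\omega_i(x)\le3\sum_{j=1}^J\omega_j(x)+2u_0(x)+4Z^{-6}.$$
Now use Lemma 4, Lemma 2(d) and $\sum_xu_0(x)\le1$. Since $J=O(L)$ and $s,\theta=O(L^2)$, we obtain
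$$\mathbb E_tY_t=O\big(L^4\Lambda(\varepsilon)/G\big),\qquad P=O\big(L^2G+L^5n(\varepsilon)\big).$$
Lemma 3 and the choice of $G$ complete the proof. ∎

### 5.2 Proof of Theorem 3(b)

Estimator (4) explores fine details often enough to absorb observations of size one. This causes the term $n(\varepsilon)$. For Matérn kernels we clip large observations instead. A large loss is visible on a coarse cube, so the clipping error can be bounded using only coarse exploration.

Let $\mathcal P_q$ be the partition of $[0,1]^d$ into dyadic cubes of side $2^{-q}$. Put $q_*=\lceil\log_2(1/\lambda)\rceil$ and $q_0=\lceil\log_2(1/\lambda_0)\rceil$.

**Lemma 5 (Matérn functions).** *There is a constant $C_0\ge1$ such that every $\ell$ in the unit ball satisfies:*

*(a) $\sum_{U\in\mathcal P_{q_*}}\sup_U\ell^2\le C_0$.*

*(b) If $q\ge q_*$, $k\ge0$ and $Q\in\mathcal P_{q+k}$, then some polynomial $\pi$ of degree at most $\lfloor\nu\rfloor$ satisfies $|\ell-\pi|\le e_k:=C_02^{-k\nu}$ on $Q$.*

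The losses are uniformly Hölder continuous in $x/\lambda$, and $\lambda\ge T^{-1/d}$. Replacing the cube by a grid with $T^{O(1)}$ points therefore costs $O(1)$ regret. We assume from now on that $\mathcal X$ is finite.

Put $\mu=\min\{\nu,d\}$, $V_0=\lambda_0^{-d}$ and $R=R(\lambda_0)$. Let $K\ge0$ be the largest integer with $2^K\le\min\{T^{1/(2\nu+d)},(T/V_0)^{1/d}\}$. Then
$$T2^{-K\nu}=O(R),\qquad T2^{Kd}\le R^2,\qquad V_02^{K(d-\mu)}\le R.\tag{6}$$
We first describe a run with a guess $q$, and analyze it for $q_*\le q\le q_0$.

**Blocks.** Define
$$D=2\binom{\lfloor\nu\rfloor+d}{d}+1,\qquad \gamma=\frac1{8\sqrt D},\qquad C_1=2^{d+1}D,\qquad h_k=\frac{C_0}{\gamma}2^{-k\mu}.$$
Thus $h_0>1$ and $e_k\le\gamma h_k$.

For $0\le k\le K$, each cube $Q\in\mathcal P_{q+k}$ gives a block $Q\cap\mathcal X$ of weight $r_Q=h_k/h_K$. Its features are the monomials of degree at most $\lfloor\nu\rfloor$ in coordinates that map $Q$ to the unit cube, multiplied by $C2^{k\nu}$. The polynomial in Lemma 5(b) is bounded by $1+C_0$ on $Q$. For a suitable constant $C$, it therefore has the form
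$$\pi=\langle w,\phi_Q\rangle,\qquad \|w\|\le e_k.$$

Lemma 1(d) allows $n_Q=D$, and $Z=T^{O(1)}$. Set
$$\theta=4C_1(K+1)s\,h_K,\qquad G=R+\theta,\qquad \beta_i=\frac{G_i}{2s2^i}\ge h_K.$$

The blocks inside any $U\in\mathcal P_q$ have total weight at most $W:=(K+1)2^{Kd}$, because $\mu\le d$. Hence $p^j(U)\le2^{-j}WD$ for all $j\ge0$. With Lemma 2(c), this gives
$$p\{y\in U:i(y)=i\}=O(2^{-i}W)\qquad(1\le i\le J+1).\tag{7}$$
Also, (6) gives $\theta2^{qd}W=\widetilde O(R)$, so $P=\widetilde O(R)$.

**Estimator.** Let $y$ have level $i<J$. Let $Q_k\in\mathcal P_{q+k}$ be the cube containing $y$, and write $Q=Q_K$. Define
$$a(x)=v_{Q,i}(x)\,\phi_Q(y)^\top M_{Q,i}\,\phi_Q(x)\quad(x\in Q),$$
and $a(x)=0$ elsewhere. Let $\operatorname{clip}_\beta$ denote projection onto $[-\beta,\beta]$. We use $\widehat\ell_t(y)=\widetilde\ell_t(y)-\chi_t(y)$, where
$$\widetilde\ell_t(y)=\frac{a(x_t)}{p(x_t)}\operatorname{clip}_{\beta_i}\big(\ell_t(x_t)\big),$$
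$$\chi_t(y)=C_1\sum_{k=0}^Kh_k\,\frac{\omega_{Q_k,i+1}(x_t)}{p(x_t)}\,\mathbf 1\big\{|\ell_t(x_t)|\ge\gamma\max\{h_k,\beta_i\}\big\}.$$
For actions of level at least $J$, put $\chi_t=0$.

**Range.** Since $\rho_{Q,i}(y)\le1$, we have $|a|\le\omega_{Q,i}$, and so $\sum_x|a(x)|\le D$. Lemma 2(b) gives
$$|\widetilde\ell_t(y)|\le s2^i\beta_i=G_i/2,\qquad \chi_t(y)\le2C_1(K+1)s2^ih_K\le G_i/2.$$
The range condition of Lemma 3 follows. By (7), we also have the deterministic bound
$$Y_t\le5\sum_yp(y)G_{i(y)}\le5G+O(J\theta2^{qd}W)=\widetilde O(R).\tag{8}$$

**Bias.** Write $\ell=\ell_t$, and let $\pi=\langle w,\phi_Q\rangle$ approximate $\ell$ on $Q$. Lemma 1(a) gives
$$\sum_xa(x)\pi(x)=\pi(y)-\phi_Q(y)^\top M_{Q,i}w.$$
Consequently $|\sum_xa(x)\ell(x)-\ell(y)|\le(D+2)e_K$.

Let $b$ be the maximum of $|\ell(x)|$ over actions $x\in Q$ of level at most $i+1$. By Lemma 2(c), the other actions contribute at most $Z^{-9}$ to $\sum_x|a(x)|$. With $\eta=(D+2)e_K+Z^{-9}$, it follows that
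$$|\mathbb E_t\widetilde\ell_t(y)-\ell(y)|\le\eta+Db\,\mathbf 1\{b>\beta_i\}.\tag{9}$$

We claim that $\mathbb E_t\chi_t(y)\ge Db$ whenever $b>\beta_i$. In that case $h_K<b\le1<h_0$. The least $k$ with $h_k\le b$ therefore exists and satisfies $b<2^dh_k$.

Consider the design of $(Q_k,u_{i+1})$, and now let $\pi=\langle w,\phi_{Q_k}\rangle$ approximate $\ell$ on $Q_k$. Both $\|w\|$ and the approximation error are at most $\gamma b$. Define $E\ge0$ by
$$E^2=\|w\|_{M^{-1}}^2=\|w\|^2+\sum_xv(x)\pi(x)^2.$$
Cauchy–Schwarz gives $\pi(x)^2\le\rho(x)E^2$. The action attaining $b$ has $\rho\le1$ by Lemma 2(a). Hence $E\ge b/2$ and $\|w\|\le E/4$.

Let $A$ be the set of actions in $Q_k$ with $|\pi(x)|\ge E/(2\sqrt D)$. Since $\sum_xv(x)\le D$, the actions outside $A$ contribute at most $E^2/4$ to $E^2$. Thus
$$\frac{E^2}2\le\sum_{x\in A}v(x)\pi(x)^2\le E^2\sum_{x\in A}\omega(x).$$
On $A$ we have $|\ell|\ge2\gamma b-\gamma b\ge\gamma\max\{h_k,\beta_i\}$. So the $k$-th term of $\chi_t(y)$ has mean at least $C_1h_k/2\ge Db$, which proves the claim.

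The claim and (9) verify the bias condition of Lemma 3. By (6), $\eta T=O(R)$.

**Variance when $q=q_*$.** Let $y\in U\in\mathcal P_q$ have level $i<J$, and put $b_U=\sup_U|\ell|$. Then
$$\mathbb E_t\widetilde\ell_t(y)^2\le b_U^2\sum_x\frac{a(x)^2}{p(x)}\le s2^iD\,b_U^2.$$
The $k$-th term of $\chi_t(y)$ vanishes unless $b_U^2\ge\gamma^2h_k\beta_i$. Therefore
$$\mathbb E_t\chi_t(y)\le\frac{C_1D(K+1)\,b_U^2}{\gamma^2\beta_i}=\widetilde O\big(2^ib_U^2/G\big).$$
Moreover $\chi_t(y)^2/G_i\le\chi_t(y)$. Sum over $y$ using (7), and apply Lemmas 5(a) and 2(d). With (6), this gives
$$\mathbb E_tY_t=\widetilde O(W/G)+O(1/Z)=\widetilde O(R/T).$$
We can therefore fix $R'=\widetilde O(R)$, independent of $\lambda$, such that $\mathbb E_tY_t\le R'/(2T)$ whenever $q=q_*$.

**Unknown length scale.** The learner can compute $Y_t$ from its observation. It ends a run as soon as the sum of $Y_t$ within that run exceeds $R'$, and then resets $\widehat L$. It makes $\lceil\log_2T\rceil$ runs with each guess, in the order $q=q_0,q_0-1,\dots,0$. If all runs end, it plays arbitrarily.

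By (8), every run has $\sum_tY_t=\widetilde O(R)$. By Lemma 3, each of the $O(\log^2T)$ runs with $q\ge q_*$ contributes $\widetilde O(R)$ to the expected regret.

Given the past, a run with $q=q_*$ exceeds its budget with probability at most $1/2$, by Markov's inequality. The learner therefore moves beyond $q_*$ with probability at most $1/T$. This event contributes at most $2$ to the regret. ∎

## 6 Conclusion

For Matérn kernels, the length scale enters the adversarial regret only through an additive search cost, and it need not be known while that cost is of lower order. For general kernels, the regret on the hardest subset lies between two explicit spectral formulas, both of which are attained.

We do not determine where an individual kernel falls between these formulas when they differ. The general lower bound also concerns the hardest subset, which need not be $\mathcal X$ itself. We have not optimized the logarithmic factors or the running time, and our guarantees are for expected regret against oblivious adversaries.

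## Appendix A: Omitted Details from Sections 4 and 5

### A.1 Proof of Lemma 1 (Designs)

The objective in (1) is strictly convex and differentiable. It diverges at infinity and at the boundary of the positive definite cone. It therefore has a unique minimizer, and (a) is its first-order condition. In particular, $M\preceq I$ and $\rho\le Z$.

Part (b) follows from
$$\psi(r)\le\psi'(r)\max\{1,r\}\le s\psi(r),\qquad \psi'\le s\le Z.$$

Put $\tau=v\rho$. By (a),
$$\sum_xv(x)M^{1/2}\phi_Q(x)\phi_Q(x)^\top M^{1/2}=I-M\preceq I.\tag{10}$$
Hence $\tau(x)\le1$ for every $x$, and $\sum_x\tau(x)\le\dim\phi_Q$. If $u(x)\ge1$ and $\rho(x)>1$, then $\tau(x)>s$, which is impossible. This proves (c).

Finally,
$$\omega\le2\tau\ \text{ where }\rho\ge\tfrac12,\qquad \sum_{x:\rho(x)<1/2}\omega(x)\le Ns\,e^{s/4}e^{-s/2}\le1.\tag{11}$$
This proves (d). ∎

### A.2 Proof of Lemma 2 (Levels)

Each $F_Q$ is concave in $u$, and so is continuous for positive $u$. The objective in (2) is thus continuous in $z$. It diverges as $z\to\pm\infty$, so a minimizer exists.

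Freezing all matrices $M_{Q,j}$ gives a differentiable upper bound on the objective that is tight at the minimizer. Its derivative there is $1-\sum_xp(x)$, which must vanish. Hence $p$ is a probability distribution. In particular $u_0\le1$, so $g\ge0$ and $u_j\le e^{H_j/G_j}\le e^{\kappa J}=e^{s/4}$.

Parts (a) and (b) follow from Lemma 1(c) and Lemma 1(b), respectively.

If $x$ has level $i$ and $0\le j\le i-2$, then
$$g(x)-H_j>H_{i-1}-H_{i-2}=\kappa G_{i-2}\ge\kappa G_j.\tag{12}$$
So $u_j(x)\le Z^{-12}$. Lemma 1(b) and $\sum_Qr_Q\le Z$ now give (c).

By Lemma 1(d), the total mass of $p^{J-1}+p^J$ is at most $3\cdot2^{-J}\cdot Z\cdot3Z\le9/Z$. Together with (c), this gives (d). ∎

### A.3 Proof of Lemma 3 (Regret via the Potential)

**Initial potential.** Taking $M=I$ in (1) gives $F_Q(u)\le Z^3\max u$. For $u\le e^{s/4}$, freezing the minimizer gives
$$F_Q(eu)\le F_Q(u)+(e-1)\sum_xm(x)\le F_Q(u)+2n_Q.$$
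Iterating from $e^{-\lceil s/2\rceil}u$ shows that $F_Q(u)\le3sn_Q$ for all $u\le e^{s/4}$.

Evaluate (2) at $\widehat L=0$ and $z=\kappa(J+1)G\le sG/2$. Indices $j$ with $G_j=G$ have $u_j\le Z^{-12}$, and contribute at most $G$ in total. All other indices have $2^{-j}G_j=\theta$ and $u_j\le e^{s/4}$. Hence $\Psi(0)\le P-G$.

**One round.** Let $\varphi(r)=e^{-r}-1+r$. Freezing $z$ and all the matrices gives
$$\Psi(\widehat L+\widehat\ell_t)-\Psi(\widehat L)\le-\langle p,\widehat\ell_t\rangle+\sum_y\sum_{j=0}^JG_j\,p^j(y)\,\varphi\big(\widehat\ell_t(y)/G_j\big).$$
Let $y$ have level $i$. The bound $|\widehat\ell_t(y)|\le G_i$ holds also for $i\ge J$, since $G\ge1$. There are two cases.

- If $j\ge i-1$, then $|\widehat\ell_t(y)|/G_j\le2$. Since $\varphi(r)\le2r^2$ on $[-2,2]$, the summand is at most $4p^j(y)\widehat\ell_t(y)^2/G_i$.
- If $j\le i-2$, then $|\widehat\ell_t(y)|\le4G_{i-2}$. By (12), $u_j(y)e^{|\widehat\ell_t(y)|/G_j}\le e^{4-\kappa}$. We also have $\varphi(r)\le e^{|r|}$, $p^j\le2^{-j}Z^3u_j$ and $2^{-j}G_j\le G$. So the summand is at most $e^4GZ^{-9}$.

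Summands of the second kind total at most $G$ over all $y$, $j$ and $t$.

**Summation.** Since $g\ge0$ at a minimizer, $\Psi(\widehat L)\ge z\ge-\widehat L(x_*)$. Telescoping gives, on every sample path,
$$\sum_{t\le T'}\big(\langle p,\widehat\ell_t\rangle-\widehat\ell_t(x_*)\big)\le P+4\sum_{t\le T'}\sum_y\frac{p(y)\widehat\ell_t(y)^2}{G_{i(y)}},$$
where $p$ and the levels are those of round $t$.

The event $\{t\le T'\}$ is determined before round $t$, so we may take expectations and apply the bias condition. For actions of level at least $J$, we have $0\le\ell_t-\widehat\ell_t\le2$. By Lemma 2(d), these add at most $20T/Z\le20$. ∎

### A.4 Proof of Lemma 4 (Energy of a Design)

We use the following case of Spielman and Srivastava (2012, Theorem 2). *If $k$ unit vectors satisfy $\sum_i\zeta_i\zeta_i^\top\preceq\beta I$, then some $\lfloor k/(4\beta)\rfloor$ of them have Gram matrix at least $I/4$.*

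Fix $A\subseteq\mathcal X$. Let $n_A$ be the largest size of an $\varepsilon$-independent subset of $A$, or zero if there is none. On $A'=\{x\in A:\rho(x)\ge1/2\}$, define the unit vectors $\zeta_x=M^{1/2}\phi(x)/\sqrt{\rho(x)}$. By (10), $\sum_{x\in A'}\tau(x)\zeta_x\zeta_x^\top\preceq I$.

Apply the cited theorem with each $\zeta_x$ repeated $\lfloor\beta\tau(x)\rfloor$ times. The selected vectors are linearly independent, so they correspond to distinct actions, forming a set $S$. Since $M\preceq I$, all coefficients $(a_x)$ satisfy
$$\Big\|\sum_{x\in S}a_x\Phi(x)\Big\|^2\ge9\varepsilon^2\Big\|\sum_{x\in S}a_x\sqrt{\rho(x)}\,\zeta_x\Big\|^2\ge\frac{9\varepsilon^2}8\sum_{x\in S}a_x^2.$$
Thus $|S|\le n_A$. Letting $\beta\to\infty$ gives $\sum_{x\in A'}\tau(x)\le4(n_A+1)$. By (11),
$$\sum_{x\in A}\omega(x)\le8n_A+9.$$

Taking $A=\mathcal X$ proves the first claim. For $A=\{\ell^2>r\}$, the variational formula for $\sigma_+$ gives $n_A\le\min\{N,\Lambda(\varepsilon)/r\}$. Integrating over $r\in(0,1)$ proves the second claim. ∎

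### A.5 Proof of Lemma 5 (Matérn Functions)

Rescale space so that $\lambda=1$. The kernel then decays exponentially, and its RKHS norm on $\mathbb R^d$ is equivalent to the Sobolev norm of $H^{\nu+d/2}$. Extend $\ell$ to $\mathbb R^d$ without increasing its norm.

(a) The cubes have side between $1/2$ and $1$. For any choice of one point in each cube, the Gram matrix has bounded absolute row sums, and hence bounded operator norm. The variational formula for $\sigma_+$ gives the claim.

(b) Let $j=\lfloor\nu\rfloor+1>\nu$, and let $\mathcal F\ell$ be the Fourier transform of $\ell$. Cauchy–Schwarz gives
$$\int_{|\xi|>2^k}|\mathcal F\ell|=O(2^{-k\nu}),\qquad \int_{|\xi|\le2^k}|\xi|^j|\mathcal F\ell|=O(2^{k(j-\nu)}).$$
So the high-frequency part of $\ell$ is uniformly $O(2^{-k\nu})$. The low-frequency part has $j$-th derivatives of size $O(2^{k(j-\nu)})$. Since $Q$ has side at most $2^{-k}$, its Taylor polynomial of degree $j-1$ has error $O(2^{-k\nu})$ on $Q$. ∎

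### A.6 Proof of Corollary 1

The lower bound follows from Theorem 2.

For the upper bound, singletons give $\mathcal C_T^+\ge\sqrt T$. Put $\varepsilon=2\mathcal C_T^+/T$. If $\varepsilon>1$, the trivial bound $2T$ suffices. Otherwise every $\varepsilon$-independent set has $T\sigma_-(S)>\mathcal C_T^+$, and hence $\sqrt T\sigma_+(S)+|S|\le\mathcal C_T^+$. Theorem 1 then gives regret $O(L^5\mathcal C_T^+)$. Its proof applies to every subset of $\mathcal X$, because it uses $n(\varepsilon)$ and $\Lambda(\varepsilon)$ only as upper bounds.

For the last inequality, the uniform distribution on $S$ gives
$$d_*\ge\frac{|S|\,T\sigma_-(S)^2}{|S|+T\sigma_-(S)^2}\ge\frac12\min\{|S|,\,T\sigma_-(S)^2\}.\tag{13}$$
If $T\sigma_-(S)^2\le2d_*$, then $T\sigma_-(S)\le\sqrt{2Td_*}$. Otherwise $|S|\le2d_*<T$. Since $\sigma_+(S)^2\le|S|$, we then have $\sqrt T\sigma_+(S)+|S|\le2\sqrt{2Td_*}$. ∎

## Appendix B: Lower Bounds

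### B.1 A Testing Lemma and Proof of Theorem 2

**Lemma 6.** *Let $m\ge1$, and let $f_*,f_0,\dots,f_m$ lie in the unit ball of $\mathcal H$. Suppose that each of $f_0,\dots,f_m$ maps $\mathcal A$ into $[0,\varepsilon]$ and attains $\varepsilon>0$. Suppose that the sets $A_a=\{x\in\mathcal A:f_a(x)>0\}$ are disjoint, and that $|f_*|\ge\sigma\ge0$ on $A_1\cup\dots\cup A_m$. Then, for a universal $c>0$,*
$$\mathcal R_T^*(\mathcal A)\ge c\min\{T\varepsilon,\ m\varepsilon+\sigma\sqrt{mT}\}.$$

*Proof.* We use the standard change-of-measure argument, with bounded noise. Let the $\xi_t$ be independent with density $\cos^2(\pi z/2)$ on $[-1,1]$. For $0<\delta\le\varepsilon/4$, environment $0$ uses
$$\ell_t=\tfrac14\xi_tf_*-(\delta/\varepsilon)f_0.$$
Environment $a\ge1$ subtracts a further $2(\delta/\varepsilon)f_a$. All these losses lie in the unit ball.

Let $R$ be strictly larger than the learner's worst-case regret, and let $T_a$ count the plays in $A_a$. In environment $0$, each play in $A_1\cup\dots\cup A_m$ costs $\delta$ in expectation. So some $a\ge1$ has $\mathbb E_0T_a\le R/(m\delta)$. With $k=\lfloor4R/(m\delta)\rfloor$, Markov's inequality gives $\mathbb P_0(T_a\le k)\ge3/4$.

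Outside $A_a$, environments $0$ and $a$ give the same feedback. Inside $A_a$, they differ by a shift of $\xi_t$ of size at most $h=8\delta/\sigma$. The square root of the density has a derivative of squared $L^2$ norm $\pi^2/4$. The Hellinger affinity of one such observation is therefore at least $1-\pi^2h^2/8$.

Modify environment $a$ so that it agrees with environment $0$ after the $k$-th play in $A_a$. This preserves the probability of $\{T_a\le k\}$. By backward induction over rounds, the two histories now have affinity at least $1-k\pi^2h^2/8$. Total variation is at most $\sqrt{2(1-\text{affinity})}$, so
$$|\mathbb P_0(T_a\le k)-\mathbb P_a(T_a\le k)|\le4\pi\delta\sqrt k/\sigma.\tag{14}$$
When $k=0$, the left side is zero even if $\sigma=0$.

In environment $a$, each play outside $A_a$ costs at least $\delta$ in expectation. Hence, if $k\le T/2$ and the left side of (14) is at most $1/4$, then $R>T\delta/4$. We apply this twice.

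- Take $\delta=\varepsilon/4$. If $R<m\varepsilon/16$, then $k=0$, and so $R>T\varepsilon/16$.
- If $\sigma>0$ and $R\le T\varepsilon/32$, take $\delta=8R/T$. Then $k\le T/(2m)$, and $R>T\delta/4$ is false. So the right side of (14) exceeds $1/4$, which gives $R=\Omega(\sigma\sqrt{mT})$.

Together these prove the lemma. ∎

*Proof of Theorem 2.* We may assume that $\varepsilon=\sigma_-(S)>0$. Take $\mathcal A=S$. For each $x\in S$, the function $\varepsilon\mathbf 1_{\{x\}}$ on $S$ extends to the unit ball. Lemma 6 with $f_*=0$ gives the bound $\Omega(\varepsilon\min\{T,|S|\})$.

Next choose $f_*$ in the unit ball with $\sum_{x\in S}f_*(x)^2=\sigma_+(S)^2$. Order $S$ so that $|f_*(x_1)|\ge|f_*(x_2)|\ge\cdots$. By the harmonic sum, some $k$ satisfies
$$k\,f_*(x_k)^2\ge\frac{\sigma_+(S)^2}{1+\log|S|}.$$
Let $m=\max\{1,k-1\}\ge k/2$. Place $f_1,\dots,f_m$ at $x_1,\dots,x_m$ and $f_0$ at $x_{m+1}$. Lemma 6 with $\sigma=|f_*(x_k)|$ gives the remaining term. ∎

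### B.2 Proof of Theorem 3(a)

For $r\ge2$, pack $\lfloor r/\lambda\rfloor^d=\Theta(Vr^d)$ cubes of side $\lambda/r$ into $[0,1]^d$, starting at the origin. Let $S_r$ be the set of their centres. In the cube centred at $x$, place a rescaled copy $\varphi_x$ of a fixed smooth nonnegative bump. The bump is supported in the interior and has maximum $1$ at the centre.

Use coordinates in which $\lambda=1$. Disjointness of the supports gives
$$\Big\|\sum_xa_x\varphi_x\Big\|_{H^j}=O\big(r^{j-d/2}\|a\|_2\big)$$
for integers $j\ge0$. By interpolation, the same holds for $j=\nu+d/2$. Thus, for a constant $c>0$, each $cr^{-\nu}\varphi_x$ lies in the unit ball, and
$$\sigma_-(S_r)\ge cr^{-\nu}.\tag{15}$$

First use only the $\Theta(r^d)$ bumps inside $[0,\lambda]^d$. There $f_*=\mathcal K(\cdot,0)$ is bounded below by a positive constant. Lemma 6 gives $\Omega(\min\{Tr^{-\nu},\sqrt{r^dT}\})$. The choice $r=2T^{1/(2\nu+d)}$ gives the first term of $R(\lambda)$.

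Next use all the bumps, with $f_*=0$, so that the loss is a fixed function. Lemma 6 gives $\Omega(r^{-\nu}\min\{T,Vr^d\})$. Taking $r=2$ gives $\Omega(\min\{T,V\})$. For $V\le T$, taking $r=2(T/V)^{1/d}$ gives $\Omega(T(V/T)^{\nu/d})$. This proves (a). ∎

**Comparison with the stochastic rate.** Let $V\le T$ and $r=2(T/V)^{1/(2\nu+d)}$. Equations (13) and (15) give
$$\sqrt{Td_*}=\Omega\big(V^{\nu/(2\nu+d)}T^{(\nu+d)/(2\nu+d)}\big).$$
When the noise is external, $f_*$ need not lie in the unit ball. The proof of Lemma 6, with $f_*\equiv1$ and all the bumps, then gives the same lower bound on the stochastic regret.

### B.3 Proof of Theorem 4

**Part (a).** Take the Matérn kernel with $\nu=d=1$ and $\lambda=T^{-2/3}$. Let $\mathcal X=S_r$ with $r=T^{1/6}$. Then $N=\Theta(T^{5/6})$, and $\sigma_-(\mathcal X)=\Omega(T^{-1/6})$ by (15). Hence $\mathcal C_T^-=\Omega(T^{2/3})$ and $\mathcal C_T^+=\Omega(T^{5/6})$. Theorem 3(b) gives $\overline{\mathcal R}_T=\widetilde O(T^{2/3})$, and Corollary 1 completes the proof.

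**Part (b).** We construct losses for which the best action has rare large gains, while every other action returns exactly a fair coin flip.

Let $k\ge4$ be a power of $4$, and put $\delta=k^{-1/2}$ and $T=k^{5/2}/8$. There exist $k/2+1$ orthonormal bases of $\mathbb R^k$ such that vectors from different bases have inner product $\pm\delta$ (Calderbank et al., 1997). Take one of them to be the standard basis. Let $\mathcal X$ consist of the $N=k^2/2$ vectors of the other bases, all of whose coordinates are $\pm\delta$.

Write $x\sim y$ if $x$ and $y$ belong to the same basis, and define
$$\mathcal K(x,y)=\frac{\langle x,y\rangle+\delta^2\mathbf 1\{x\sim y\}+\delta^2\mathbf 1\{x=y\}}{1+2\delta^2}.$$

*The spectral quantities.* The three matrices in the numerator have operator norms $k/2$, $1$ and $\delta^2$. So $\sigma_+(S)^2\le k$ for every $S$. The first two have total rank at most $3k/2$, so $\sigma_-(S)\le\delta$ whenever $|S|>3k/2$. Therefore
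$$\mathcal C_T^-\le\sqrt{Tk}+\max\{3k/2,N\delta\}=O(T^{7/10}),\qquad \mathcal C_T^+\le\sqrt{Tk}+N=O(T^{4/5}).$$

*The adversary.* Fix $a\in\mathcal X$, and let $\alpha=\delta/(1+\delta)$. Independently in each round, draw a uniform sign $\xi$ and a uniform index $j\in\{1,\dots,k\}$. Then choose the loss function
$$3\ell_t(x)=\begin{cases}-\langle a,x\rangle+\xi\delta\,\mathbf 1\{x\sim a\}&\text{with probability }\alpha,\\[2pt] \operatorname{sign}(a_j)\,x_j+(\xi-1)\delta\,\mathbf 1\{x=a\}&\text{with probability }1-\alpha.\end{cases}$$
Each function on the right has squared RKHS norm at most $5(1+2\delta^2)<9$. So $\ell_t$ lies in the unit ball.

For $x\ne a$, the value $3\ell_t(x)$ is always $\pm\delta$. Its mean is
$$\big(-\alpha+(1-\alpha)\delta\big)\langle a,x\rangle=0,$$
so it is a fair sign times $\delta$. At $x=a$, the value is $-1+\xi\delta$ in the first case and $\xi\delta$ in the second. Thus $a$ has mean loss $-\alpha/3$, and every other action has mean loss zero.

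*The regret.* Let $\mathbb E_0$ refer to running the learner on independent fair feedback $\pm\delta/3$. Let $T_a$ count the plays of $a$, and choose $a$ with $\mathbb E_0T_a\le T/N$.

Couple this reference process with the adversary above. The two can first disagree only at a play of $a$, and each such play causes a disagreement with probability at most $\alpha$. They therefore disagree with probability at most $\alpha T/N\le1/4$.

Against the adversary, the expected number of plays of $a$ is thus at most $T/N+T/4\le T/2$. It follows that
$$\mathcal R_T^*(\mathcal X)\ge\alpha T/6=\Omega(T^{4/5}).$$
Corollary 1 now shows that both $\overline{\mathcal R}_T$ and $\mathcal C_T^+$ are $\widetilde\Theta(T^{4/5})$. ∎
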